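\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Dimension Threshold for the Hardness of\\ Learning Nonparametric Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

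\begin{document}
\maketitle

\begin{abstract}
We consider learning the components of a mixture $f=\sum_i w_if_i$ in which each $f_i$ is a standard Gaussian convolved with an unknown compactly supported measure $\nu_i$. Aragam and Tai proved that on the line this takes $(1/\eps)^{\Theta(\log\log(1/\eps))}$ samples, and suggested that such hardness is a barrier for richer latent variable models. We determine where this barrier ends.

Let each $\nu_i$ be generated from an $m$-dimensional latent variable of unknown density by an unknown piecewise analytic map into $\R^d$, such as a neural network, followed by a small random translation. If $d\le 2m$, the super-polynomial lower bound persists. If $d>2m$, we give an algorithm that learns every component with $\eps^{-2-o(1)}$ samples and time. This is nearly optimal even for labeled data, and no separation is assumed. Neither analyticity nor the translation can be dropped. For piecewise polynomial maps we also classify all instances with two disjoint supports: the sample complexity is $\widetilde\Theta(\eps^{-2})$ if the complex Zariski closures of the supports are disjoint, and $(1/\eps)^{\Theta(\log\log(1/\eps))}$ otherwise. The main tool is an approximate Nullstellensatz for randomly translated analytic sets.
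\end{abstract}

\section{Introduction}

A mixture model describes a population made of several groups whose labels are not observed. When the groups are not assumed to follow a parametric family, a standard model is
\begin{equation}\label{eq:mix}
f=\sum_{i=1}^K w_if_i,\qquad f_i=\nu_i*g_0,
\end{equation}
where $g_\theta$ is the density of $N(\theta,I_d)$ and the $\nu_i$ are probability measures with disjoint compact supports \cite{ADXR,AY}. Aragam and Tai \cite{AT} showed that the simplest case is already hard. For two measures on known disjoint intervals, learning the $f_i$ to $L^1$ error $\eps$ requires $(1/\eps)^{\Omega(\log\log(1/\eps))}$ samples. They matched this bound when the intervals are far enough apart.

Their stated motivation was to understand more complex latent variable models, such as deep generative models, for which they read their result as evidence of a fundamental barrier. In those models $\nu_i$ is the image of a low-dimensional latent variable under a \emph{decoder}. An interval is a special case, so the lower bound certainly holds in the worst case. It does not tell us whether a typical model is hard, or what makes a model hard.

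We answer both questions. Hardness does not come from the overlap of the $f_i$, or from the distance between the supports. For algebraic supports it arises exactly when the supports would collide if they were continued into $\CC^d$. Such collisions are typical when the ambient dimension is at most twice the latent dimension. Above that threshold, we show that a typical mixture of analytic generative models can be learned at nearly the parametric rate, although the decoders and the latent densities are unknown and infinite-dimensional. This bears on the two applications considered in \cite{AT}.

\paragraph{Nonparametric clustering.} The rule $x\mapsto\arg\max_i\widehat w_i\widehat f_i(x)$ has excess misclassification risk at most $\sum_i\norm{\widehat w_i\widehat f_i-w_if_i}_1$. Above the threshold, the Bayes optimal risk is therefore approached at rate $n^{-1/2+o(1)}$ from $n$ unlabeled samples. The clusters may be curved, linked, and much closer to each other than the noise level.

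\paragraph{Nonparametric latent variable models.} Our model includes mixtures of ReLU, sigmoid or tanh networks with bounded inputs and Gaussian output noise. Our random translation is a perturbation of the bias of the last layer.

\subsection{Problem Definition}

Let $m\ge1$, $\cQ=[-1,1]^m$ and $B\ge3$. A \emph{patch} is a set $\psi(\cQ)\subset\R^d$, where $\psi$ is holomorphic on $\{u\in\CC^m:\max_j|u_j|<2\}$, real at real points, and bounded by $B$ in Euclidean norm. A \emph{$B$-decoder} is a $B$-Lipschitz map $h:\cQ\to\R^d$ whose range lies in a union of at most $B$ patches. By subdividing $\cQ$, every map that is real analytic near $\cQ$ is a $B$-decoder for some $B$. So is every ReLU network. Decoders need not be injective, and their ranges may be singular.

We consider \eqref{eq:mix} with $K\ge2$ and
\[
\nu_i=\text{the law of } h_i(U_i)+t_i,
\]
where $U_i$ is a latent variable in $\cQ$ and $t_i\in\R^d$ is a shift. The weights and latent laws are \emph{admissible} if each $w_i\ge1/B$ and each $U_i$ has a density in $[1/B,B]$ relative to the uniform law on $\cQ$. These densities are otherwise arbitrary measurable functions. Note that $K\le B$. We write $\nu=\sum_iw_i\nu_i$ and $S_i=h_i(\cQ)+t_i$.

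\subsection{Perturbation Assumptions}

In place of a separation condition we use smoothed analysis. The decoders are arbitrary, and may even be equal. The shifts $t_i$ are then drawn independently and uniformly from the centered ball of radius $\rho$, where $1/B\le\rho\le1$. Since $B$ may be enlarged, $\rho$ may be any small constant.

\subsection{Learning Goal}

An algorithm \emph{$\eps$-learns} $f$ if it returns numbers $\widehat w_i$ and functions $\widehat f_i$ such that, after relabeling,
\[
|\widehat w_i-w_i|\le\eps\quad\text{and}\quad\norm{\widehat f_i-f_i}_1\le\eps\qquad\text{for all } i.
\]
Normalizing the positive part of $\widehat f_i$ gives a density and at most doubles the error. The weights alone require $\Omega(\eps^{-2})$ samples, even with labels, since one must estimate the bias of a coin. We do not ask for $\nu_i$, because that task contains Gaussian deconvolution, whose rates are logarithmic \cite{Fan}.

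Throughout, $\eps$ is sufficiently small and $L=\log(1/\eps)$. Running times count real arithmetic operations. Gaussian draws and elementary functions have unit cost, and symmetric eigendecompositions have cubic cost.

\section{Related Work}

Table~\ref{tab} places our bounds next to those of \cite{AT}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Sample bound & Source\\
\midrule
Two separated intervals & $(1/\eps)^{\Theta(\log\log(1/\eps))}$ & \cite{AT}\\
\midrule
Random shifts, affine, $d\le2m$ & $(1/\eps)^{\Omega(\log\log(1/\eps))}$ & Theorem~\ref{thm:lower}\\
Random shifts, $C^\infty$, any $d$ & $(1/\eps)^{\Omega(\log\log(1/\eps))}$ & Theorem~\ref{thm:lower}\\
Random shifts, piecewise analytic, $d>2m$ & $\eps^{-2-o(1)}$ & Theorem~\ref{thm:upper}\\
Piecewise polynomial, closures disjoint & $\widetilde\Theta(\eps^{-2})$ & Theorem~\ref{thm:dich}\\
Piecewise polynomial, closures meet & $(1/\eps)^{\Theta(\log\log(1/\eps))}$ & Theorem~\ref{thm:dich}\\
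\bottomrule
\end{tabular}
\caption{The cost of learning the components.}\label{tab}
\end{table}

\paragraph{Mixture Models}
Identifiability and consistency for \eqref{eq:mix} are studied in \cite{ADXR,AY}. Work after \cite{AT} obtains nearly polynomial rates for Bayesian estimators of the components \cite{ZWGN} and for local features of the mixing measure \cite{Local}. The model closest to ours is that of Chakraborty and Nguyen \cite{CN}. They prove identifiability when the $\nu_i$ lie on distinct affine subspaces, and parametric rates for a parametrized family supported on polytopes. Theorem~\ref{thm:lower} shows that distinct subspaces do not suffice for a polynomial rate once the latent densities are nonparametric.

For finite Gaussian mixtures, random perturbations and high dimension are known to help \cite{BCMV,ABGRV}. Those algorithms decompose moment tensors into finitely many rank-one terms, one per component. Our components have no such description. We know of no earlier polynomial sample bound for components with unknown curved supports and nonparametric latent laws at a fixed noise level.

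\paragraph{Deconvolution}
Estimating a general smooth manifold under Gaussian noise has logarithmic rates \cite{GPVW}. Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{GMSS} estimate the equations of an algebraic support at the parametric rate from debiased moment matrices. We use the same matrices. Our supports, however, need not satisfy any polynomial equation, and our lower bounds hold even when the supports are known.

\paragraph{Latent Variable Models}
Kivva et al.\ \cite{KRRA} study the identifiability of generative models with piecewise affine decoders. Polynomial methods for subspace clustering go back at least to \cite{VMS}, and \cite{CGKMS} studies a smoothed model with small noise. Our algorithm is a form of spectral clustering, which is analyzed for nonparametric mixtures with small overlap in \cite{SWY}. Like the Galerkin method of \cite{CB}, it minimizes a Dirichlet energy over a finite-dimensional space. Here the energy is that of the unobserved measure $\nu$.

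\section{Our Results}

We begin with two situations in which hardness survives the perturbation.

\begin{theorem}\label{thm:lower}
Let $K=2$. There are maps $h_1,h_2:\cQ\to\R^d$, with ranges at distance at least $3$, which are
\begin{enumerate}
\item[(a)] affine, if $d\le2m$;
\item[(b)] $C^\infty$, for arbitrary $d$ and $m$,
\end{enumerate}
and a constant $c>0$ with the following property. Consider any algorithm that is given the maps, the shifts, and $n\le(1/\eps)^{c\log\log(1/\eps)}$ samples. There are admissible weights and latent laws, fixed before the shifts are drawn, for which it fails to estimate $f_1,f_2$ within $\eps$ with probability at least $1/3$.
\end{theorem}

Our main result is that one more dimension removes the hardness for all piecewise analytic decoders.

\begin{theorem}\label{thm:upper}
Fix $m$, $B$ and $d>2m$. There is an algorithm, given only $m,d,B,K,\eps$ and samples, such that for any $B$-decoders the following holds with probability at least $0.99$ over the shifts. For all small $\eps$ and all admissible weights and latent laws, the algorithm $\eps$-learns $f$ with probability at least $0.99$. Its sample size and running time are
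\[
\eps^{-2}\exp\big(O(L^{2m/d}\log L)\big)=\eps^{-2-o(1)}.
\]
\end{theorem}

Next we remove the randomness. Call $h$ \emph{piecewise polynomial} if $\cQ$ is a finite union of closed convex polytopes with nonempty interior, on each of which $h$ is a polynomial map. For $S\subset\R^d$, the \emph{Zariski closure} $\cZ(S)$ is the set of common zeros in $\CC^d$ of all polynomials that vanish on $S$.

\begin{theorem}\label{thm:dich}
Let $K=2$ and $t_1=t_2=0$. Fix known piecewise polynomial maps $h_1,h_2$ with disjoint ranges $S_1,S_2$. Let $n^*(\eps)$ be the least sample size with which every admissible mixture can be $\eps$-learned with probability $0.99$.
\begin{enumerate}
\item[(a)] If $\cZ(S_1)\cap\cZ(S_2)=\emptyset$, then $\Omega(\eps^{-2})\le n^*(\eps)\le\eps^{-2}L^{O(1)}$.
\item[(b)] Otherwise, $n^*(\eps)=(1/\eps)^{\Theta(\log\log(1/\eps))}$.
\end{enumerate}
\end{theorem}

\begin{remark}
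No intermediate complexity occurs. Arcs of the parabolas $y=x^2$ and $y=x^2+0.01$ are easy. An arc of $y=x^2+100$ and a segment of $y=0$ are hard, because these curves meet at $x=\pm10\ii$. Two ReLU decoders with disjoint ranges are hard exactly when the affine hull of a piece of one range meets that of a piece of the other. This is the generic situation for pieces of full rank when $d\le2m$. Finally, two collinear segments are hard in every dimension, so the shifts in Theorem~\ref{thm:upper} are necessary.
\end{remark}

The algorithm also scales to high dimensions. The numbers of components and of patches may then be polynomially large, and the perturbation polynomially small.

\begin{theorem}\label{thm:high}
Fix integers $m,a,R\ge1$. Suppose that $d>2m$, $B\le d^a$, and the ranges of the decoders lie in the centered ball of radius $R$. Then the guarantee of Theorem~\ref{thm:upper} can be achieved with $(d/\eps)^{O(1)}$ samples and time, where the exponent depends only on $m,a,R$.
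\end{theorem}

\section{Proof Overview}

Both bounds turn on how well a polynomial can approximate $1$ on one support and $0$ on the others. Complete proofs are in the appendix.

\subsection{Lower Bound}

The quantitative Tauberian theorem of \cite{AT} approximates a Gaussian centered outside an interval by a signed combination of Gaussians centered inside it. The error is $e^{-\Omega(k\log k)}$ and the coefficients are $e^{O(k)}$. We use a dual form of this idea. A measure \emph{reaches} a point $z$ if $|p(z)|$ is at most $e^{O(k)}$ times the $L^2$ norm of $p$, for all polynomials of degree $k$. The point may be complex.

If both components reach $z$, each can imitate the first $k$ moments of a small mass at $z$. Moving this mass from one component to the other changes the components by $e^{-O(k)}$, but changes the mixture by only $e^{-\Omega(k\log k)}$. An algebraic support reaches its whole Zariski closure, and a suitable $C^\infty$ curve reaches every point.

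\subsection{Upper Bound}

Estimating $\int p\,d\nu$ for a polynomial of degree $k$ costs a factor $e^{O(k\log k)}$ in the sample size. On two intervals, approximating an indicator within $\eps$ takes degree of order $L$, which explains the rate of \cite{AT}. We show that after a random shift, degree $O(L^{2m/d})$ is enough.

The differences between points of two ranges form an analytic set of dimension at most $2m<d$. By counting dimensions, some normalized polynomial $P$ of degree $k$ is as small as $\exp(-\Omega(k^{d/2m}))$ on this set. Such auxiliary polynomials are classical; compare \cite{BP,CLP}. At the random shift $t_i$, on the other hand, $P$ is not too small. The kernel
\[
\kappa(x,y)=P(y-x+t_i)/P(t_i)
\]
therefore equals $1$ on the diagonal and is tiny on $S_i\times S_j$ for $j\ne i$. We split it into a part that is small whenever $x\in S_i$ and a part that is small whenever $y$ lies in another support. Setting $x=y$ writes $1$ as a polynomial that nearly vanishes on $S_i$ plus one that nearly vanishes on the other supports. This is our approximate Nullstellensatz.

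The algorithm must find these polynomials without knowing the supports. They can be taken to have nearly zero Dirichlet energy under $\nu$. Conversely, a Poincar\'e inequality makes every function of nearly zero energy nearly constant on each component. One eigenvalue problem in the estimated moments thus recovers the span of the indicators with error about $n^{-1/4}$. The map $s\mapsto3s^2-2s^3$, known as McWeeny purification \cite{McW}, squares this error. A Fourier identity then converts each polynomial into a component density.

\section{Conclusion}

Under small random shifts, the super-polynomial cost of learning nonparametric mixtures of analytic generative models disappears exactly when the ambient dimension exceeds twice the latent dimension. Above this threshold, labels save at most a factor $\eps^{-o(1)}$ in the sample size. We have assumed a known noise level and bounded latent variables. Removing these assumptions, and finding a deterministic criterion like Theorem~\ref{thm:dich} for all analytic decoders, are left open.

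\appendix

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm. Let $\cP_k$ be the space of real polynomials on $\R^d$ of degree at most $k$. The norm $\norm p$ and the inner product $\inner pq$ are those of the coefficient vectors. Let $v_k(x)$ be the vector of all monomials of degree at most $k$. For $p\in\cP_k$ and $x\in\CC^d$,
\[
|p(x)|\le\norm p\,|v_k(x)|\le\norm p\,(1+|x|)^k .
\]
The variable $U$ is uniform on $\cQ$, and $Z\sim N(0,I_d)$ is independent of everything else.

\paragraph{Polynomial Inequalities}
For a univariate $p$ of degree at most $k$, the Markov and Bernstein inequalities state that
\[
\sup_{[-r,r]}|p'|\le\frac{k^2}{r}\sup_{[-r,r]}|p|,\qquad |p(s)|\le(2|s|+1)^k\sup_{[-1,1]}|p|\quad(s\in\CC).
\]
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that if $Y$ is uniform on a convex body $V\subset\R^d$, $p\in\cP_k$ and $0<\beta<1$, then
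\begin{equation}\label{eq:remez}
\Pr\Big[|p(Y)|<\Big(\frac{\beta}{4d}\Big)^k\sup_V|p|\Big]\le\beta .
\end{equation}
Consequently, for each convex body $V\subset\R^m$ and $r>0$ there is $A$ such that, for all $k\ge1$ and all polynomials $p$ on $\R^m$ of degree at most $k$,
\begin{equation}\label{eq:extra}
\sup\{|p(u)|:u\in\CC^m,\ |u|\le r\}\le A^k\norm p_{L^2(V)} .
\end{equation}
Indeed, \eqref{eq:remez} with $\beta=1/2$ bounds $\sup_V|p|$. One then applies Bernstein's inequality to one coordinate at a time, starting from a cube inside $V$.

\paragraph{Hermite Expansions}
Let $H_j(x)=\E(x+\ii Z)^{\otimes j}$ be the Hermite tensors. If $\mu$ is a compactly supported finite measure with moments $M_j=\int\theta^{\otimes j}d\mu$, then
\begin{equation}\label{eq:hermite}
\mu*g_0=g_0\sum_{j\ge0}\frac{\inner{M_j}{H_j}}{j!}.
\end{equation}
The summands are orthogonal in $L^2(g_0)$, and $\norm{\inner M{H_j}}_{L^2(g_0)}\le\sqrt{j!}\,|M|$ for every tensor $M$. Also $\norm{Fg_0}_1\le\norm F_{L^2(g_0)}$. So if $\mu$ has mass at most $1$ and lies in the ball of radius $R$, the terms with $j>k$ in \eqref{eq:hermite} have total $L^1$ norm at most
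\[
\tau_k(R):=\Big(\sum_{j>k}R^{2j}/j!\Big)^{1/2}=e^{-\Omega(k\log k)} .
\]

\paragraph{Unbiased Moments}
For a sample $X\sim f$, put $\zeta=X+\ii Z$. Then $\zeta=\theta+W$, where $\theta\sim\nu$ and $W$ is an independent complex Gaussian whose law is invariant under multiplication by $e^{\ii s}$. Hence $\E p(\zeta)=\int p\,d\nu$ for every polynomial $p$ \cite{Ste}. Given $n$ samples, we write $\hE[p]=\frac1n\sum_{s=1}^n\re p(\zeta_s)$.

\section{Proof for the Lower Bound}

\subsection{Construction}

A probability measure $\mu$ \emph{reaches} $z\in\CC^d$ \emph{at cost} $A$ if $|p(z)|\le A^k\norm p_{L^2(\mu)}$ for all $k\ge1$ and $p\in\cP_k$. The next lemma combines the mass exchange of \cite{AT} with the standard duality between polynomial inequalities and moment matching \cite{LNS}.

\begin{lemma}\label{lem:lb}
Let $h_1,h_2$ be continuous, let $(t_1,t_2)$ have any distribution, and let $\mu_i$ be the law of $h_i(U)+t_i$ given the shifts. Suppose that there are constants $A\ge2$ and $R,\gamma>0$ such that, for every value of the shifts:
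\begin{enumerate}
\item[(i)] $S_1$ and $S_2$ lie in the ball of radius $R$ and are at distance at least $\gamma$;
\item[(ii)] $\mu_i$ reaches every point of $S_i$ at cost $A$;
\item[(iii)] $\mu_1$ and $\mu_2$ reach a common point $z$, with $|z|\le R$, at cost $A$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
\emph{The family of instances.} For large $k$, let $V_i=\{p\circ h_i:p\in\cP_k\}$. This space is unchanged when $h_i$ is shifted. Define the symmetric convex set
\[
\cB=\{(b_1,b_2)\in V_1\times V_2:\ \norm{b_i}_\infty\le1/3,\ \ \E b_1(U)+\E b_2(U)=0\}.
\]
Each $b\in\cB$ defines weights $w_i=(1+\E b_i(U))/2\in[1/3,2/3]$ and latent densities $(1+b_i)/(2w_i)\in[1/2,2]$. These are admissible.

\emph{Close mixtures.} Fix the shifts. By (iii) and the Riesz representation theorem, there is $u_i\in V_i$ with $\E u_i(U)^2\le A^{2k}$ and
\[
\E\big[u_i(U)\,p(h_i(U)+t_i)\big]=\re p(z)\qquad\text{for all }p\in\cP_k .
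\]
In particular $\E u_i(U)=1$, and (ii) gives $\norm{u_i}_\infty\le A^{2k}$. Put $\eta=A^{-3k}$ and $\Delta=\eta(u_1,-u_2)\in3A^{-k}\cB$. If $b\in\cB':=(1-3A^{-k})\cB$, then $b'=b+\Delta\in\cB$. The mixing measures defined by $b$ and $b'$ have the same moments up to degree $k$. Thus the mixtures satisfy $\norm{f-f'}_1\le2\tau_k(R)$.

\emph{Distant components.} Let $q(x)=\sum_j(x_j-\re z_j)^2$, so that $q(z)=-|\im z|^2\le0$. By (i), there is an $i$ with $q\ge\gamma^2/4$ on $S_i$. Convolution with $g_0$ adds the constant $d$ to the mean of $q$, so
\[
\Big|\int q\,(f_i'-f_i)\Big|=\Big|\int q\,d(\nu_i'-\nu_i)\Big|=\frac{\eta}{2w_i'}\Big(\int q\,d\nu_i-q(z)\Big)\ge\frac{\eta\gamma^2}{8}.
\]
By Cauchy--Schwarz, the left side is at most $\norm{f_i'-f_i}_1^{1/2}\big(\int q^2(f_i+f_i')\big)^{1/2}$. Hence $\norm{f_i'-f_i}_1\ge c_1\eta^2$ for a constant $c_1>0$.

We also have $\norm{f_1-f_2'}_1\ge c_2$ for a constant $c_2>0$. Indeed, the pairs of probability measures on the ball whose supports are at distance at least $\gamma$ form a weakly compact set, and $\mu\mapsto\mu*g_0$ is injective and continuous into $L^1$.

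Let $k$ be the largest integer with $c_1A^{-6k}>2\eps$, so $k=\Theta(L)$. Then no output is correct for both $b$ and $b'$, even after relabeling.

\emph{Averaging.} Let $\sigma(b)$ be the success probability of the algorithm. We have shown that $\sigma(b)+\sigma(b+\Delta)\le1+n\tau_k(R)$ for $b\in\cB'$. Since $\dim\cB\le2(k+1)^d$, both $\cB'$ and $\cB'+\Delta$ occupy a fraction at least $1-6(k+1)^dA^{-k}=1-o(1)$ of $\cB$. If $n\le e^{cL\log L}$ with $c$ small, then $n\tau_k(R)=o(1)$, and the average of $\sigma$ over $\cB$ is at most $1/2+o(1)$. This holds uniformly in the shifts, and $\cB$ does not depend on them. By Fubini's theorem, some fixed $b$ has success probability at most $1/2+o(1)$ over the shifts and the samples.
\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_0=(4,0,\dots,0)$. In both cases the ranges are at distance at least $3$, so (i) holds with $\gamma=1$.

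(a) Let $j=\min(m,d)$, so that $d-j\le m$. Set
\[
h_1(u)=(u_1,\dots,u_j,0,\dots,0),\qquad h_2(u)=x_0+(0,\dots,0,u_1,\dots,u_{d-j}).
\]
For all shifts, the equation $h_1(u)+t_1=h_2(u')+t_2$ has a solution $u,u'\in\R^m$ with $|u|,|u'|\le6$. Thus \eqref{eq:extra} gives (ii) and (iii).

(b) We use a smooth variant of Schoenberg's curve \cite{Sch}; see \cite{DF} for a related phenomenon in pluripotential theory. Let $N=2^{d+1}$, and list $\{0,1\}^d$ as $y_0=0,y_1,\dots,y_{2^d-1}$. Take a smooth $1$-periodic map $\omega:\R\to[0,1]^d$ that equals $y_l$ on $[2l/N,(2l+1)/N]$ for each $l$. Define
\[
h(u)=\sum_{j\ge1}4^{-j^2}\omega(N^{j-1}u_1),\qquad h_1=h,\qquad h_2=x_0+h.
\]
Every differentiated series converges uniformly, so $h$ is $C^\infty$. Its range lies in $[0,1]^d$.

Let $E_r=\{\sum_{j\le r}\beta_j4^{-j^2}:\beta_j\in\{0,1\}\}$. At $u_1=\sum_{j\le r}2l_jN^{-j}$, with $0\le l_j<2^d$, we have $h(u)=\sum_{j\le r}4^{-j^2}y_{l_j}$. So the range of $h$ contains the grid $E_r^d$. For $x\in E_r$, exactly $2^{r-j}$ points of $E_r$ first differ from $x$ in digit $j$, and they are at distance at least $4^{-j^2}/2$ from $x$. Therefore
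\[
\prod_{y\in E_r\setminus\{x\}}|x-y|\ge\prod_{j\le r}\big(4^{-j^2}/2\big)^{2^{r-j}}\ge e^{-O(2^r)} .
\]
Choose $r$ with $k<2^r\le2k$. Lagrange interpolation in each coordinate gives a constant $A_0$ such that
\[
\sup_{[-5,5]^d}|p|\le A_0^k\norm{p\circ h}_\infty\qquad\text{for all }p\in\cP_k .
\]
By Markov's polynomial inequality, $p\circ h$ has Lipschitz constant $O(k^2A_0^k)\norm{p\circ h}_\infty$. Hence $|p\circ h|$ is at least half its maximum for $u_1$ in an interval of length $\Omega(k^{-2}A_0^{-k})$. It follows that the law of $h(U)$ reaches all of $[-5,5]^d$ at constant cost. This gives (ii), and (iii) with $z=0$.
\end{proof}

\section{Proof for the Upper Bound}

For $k\ge1$, let
\[
\Lambda=(2Bdk)^k,\qquad D=\binom{d+k}{k},\qquad J=\max\{j\in\mathbb{Z}_{\ge0}:B^3j^{2m}<D\}.
\]
We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. For example, $D\lesssim1$. The set $S=\bigcup_iS_i$ lies in the ball of radius $B+1$. For polynomials of degree $O(k)$ we will freely use
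\[
\norm{pq}\lesssim\norm p\norm q,\qquad\norm{\partial_jp}\lesssim\norm p,\qquad\sup_S|p|\lesssim\norm p .
\]

\subsection{An Approximate Nullstellensatz}

We first show how to split a kernel. Write $v=v_k$.

\begin{lemma}\label{lem:split}
Let $T,T'\subset\R^d$ be nonempty and compact, and let $\eta>0$. Suppose that $\kappa(x,y)=v(x)^\top Mv(y)$ satisfies $\kappa(x,x)=1$ for all $x$, and $|\kappa|\le\eta$ on $T\times T'$. Then there is $p\in\cP_{2k}$ with $\norm p\le D|M|$ and
\[
\max\Big\{\sup_T|p-1|,\ \sup_{T'}|p|\Big\}\le\sqrt{D\eta}\,(1+|M|)\sup_{T\cup T'}|v| .
\]
\end{lemma}

\begin{proof}
Among the bases of the span of $v(T)$ that consist of points of $v(T)$, choose one of maximal volume. Let $F$ be the matrix with these columns. By Cramer's rule, for each $x\in T$ we have $v(x)=Fc$ with all $|c_j|\le1$.

Let $\Pi$ be the orthogonal projection onto the left singular vectors of $F$ with singular value at least $\sqrt\eta$. For $x\in T$ we get $|(I-\Pi)v(x)|\le\sqrt\eta\,|c|\le\sqrt{D\eta}$. For $y\in T'$, the entries of $F^\top Mv(y)$ are values of $\kappa$ on $T\times T'$. Hence
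\[
\sqrt\eta\,|\Pi Mv(y)|\le|F^\top Mv(y)|\le\sqrt D\,\eta .
\]
Set $p(x)=v(x)^\top\Pi Mv(x)$. On $T'$ we have $|p|\le|v|\sqrt{D\eta}$. On $T$ we have $|1-p|=|v^\top(I-\Pi)Mv|\le\sqrt{D\eta}\,|M||v|$. Finally, $\norm p$ is at most the sum of the absolute values of the entries of $\Pi M$, which is at most $D|M|$.
\end{proof}

\begin{lemma}\label{lem:null}
For any $B$-decoders, the following holds with probability at least $0.99$ over the shifts. For every $k\ge1$ and every $i$, there is $p_i\in\cP_{2k}$ with $\norm{p_i}\lesssim1$ such that
\[
|p_i-1|\lesssim2^{-J/2}\ \text{ on }S_i,\qquad|p_i|\lesssim2^{-J/2}\ \text{ on }S_j\text{ for all }j\ne i.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and condition on all shifts except $t_i$. The set
\[
\Sigma=\{h_j(u')+t_j-h_i(u):\ j\ne i,\ u,u'\in\cQ\}
\]
is covered by at most $B^3$ sets $\Psi([-1,1]^{2m})$. Here $\Psi(u,u')=\psi'(u')+t_j-\psi(u)$, where $\psi$ and $\psi'$ define patches of $h_i$ and $h_j$. Each $\Psi$ is holomorphic and bounded by $2B+1$ on the polydisc of radius $2$.

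Require that all Taylor coefficients of order less than $J$ of every $P\circ\Psi$ vanish at the origin. These are at most $B^3J^{2m}<D$ linear conditions on $P\in\cP_k$. So there is a solution with $\norm P=1$ that does not depend on $t_i$. For $\mathbf u\in[-1,1]^{2m}$, the function $s\mapsto P(\Psi(s\mathbf u))$ is holomorphic on $|s|<2$, is bounded by $(2B+2)^k$, and vanishes to order at least $J$ at $0$. The Schwarz lemma at $s=1$ gives
\[
\sup_\Sigma|P|\le(2B+2)^k2^{-J}.
\]

Some coefficient of $P$ has absolute value at least $D^{-1/2}$. Applying Markov's polynomial inequality repeatedly on $[-\rho/\sqrt d,\rho/\sqrt d]^d$, we obtain
\[
\sup_{|t|\le\rho}|P(t)|\ge D^{-1/2}\Big(\frac{\rho}{k^2\sqrt d}\Big)^k\gtrsim1 .
\]
By \eqref{eq:remez} with $\beta=1/(200Bk^2)$, we have $|P(t_i)|\gtrsim1$ except with probability $\beta$. Summed over all $i$ and $k$, these probabilities total less than $0.01$.

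Let $\kappa(x,y)=P(y-x+t_i)/P(t_i)$. It has degree at most $k$ in each of $x$ and $y$, and its coefficient matrix satisfies $|M|\le3^k\sqrt D/|P(t_i)|\lesssim1$. Clearly $\kappa(x,x)=1$. If $x\in S_i$ and $y\in S_j$ with $j\ne i$, then $y-x+t_i\in\Sigma$, so $|\kappa(x,y)|\lesssim2^{-J}$. Now apply Lemma~\ref{lem:split} with $T=S_i$ and $T'=\bigcup_{j\ne i}S_j$.
\end{proof}

By the definition of $J$,
\begin{equation}\label{eq:J}
J+1\ge(D/B^3)^{1/2m},\qquad\text{and}\qquad D\ge\max\{(k/d)^d,(d/k)^k\}.
\end{equation}
If $d>2m$, then $J/\log\Lambda\to\infty$ as $k\to\infty$. In particular, the $S_i$ are disjoint on the event of Lemma~\ref{lem:null}. Let $\chi_i$ be the indicator of $S_i$.

\subsection{Reduction to an Eigenvalue Problem}

Since $\E|v_{18k}(\zeta)|^2\le\E(1+|\zeta|)^{36k}\lesssim1$, Chebyshev's inequality shows that with probability at least $0.999$,
\begin{equation}\label{eq:mom}
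\Big|\hE[p]-\int p\,d\nu\Big|\lesssim n^{-1/2}\norm p\qquad\text{for all }p\in\cP_{18k}.
\end{equation}
Let $\delta=\Lambda^{C_0}n^{-1/2}$, where the absolute constant $C_0$ is so large that \eqref{eq:mom} implies
\begin{equation}\label{eq:energy}
\Big|\hE[\nabla p\cdot\nabla p]-\int|\nabla p|^2d\nu\Big|\le\delta\norm p^2\qquad\text{for all }p\in\cP_{6k}.
\end{equation}
Let $\phi(s)=3s^2-2s^3$. For $\chi\in\{0,1\}$ and real $s$,
\begin{equation}\label{eq:phi}
|\phi(s)-\chi|\le(s-\chi)^2(3+2|s|),\qquad|\phi'(s)|\le6|s-\chi|(1+|s|).
\end{equation}
The following procedure uses $n$ samples. Its third step is the usual diagonalization of an orthogonal tensor by a random contraction; see \cite{AGHKT}.
\begin{enumerate}
\item On $\cP_{6k}$, form the bilinear forms $\cG(p,p')=\hE[pp']$ and $\cE(p,p')=\hE[\nabla p\cdot\nabla p']+2\delta\inner p{p'}$.
\item Let $q=(q_1,\dots,q_K)^\top$ be the top $K$ generalized eigenvectors of $\cG$ relative to $\cE$, scaled to be $\cG$-orthonormal.
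\item Draw $\xi\sim N(0,I_K)$, and compute orthonormal eigenvectors $y_1,\dots,y_K$ of $\hE[(\xi\cdot q)qq^\top]$.
\item Put $s_i=\hE[y_i\cdot q]\,(y_i\cdot q)$. Return $\widehat p_i=\phi(s_i)\in\cP_{18k}$ and $\widehat w_i=\hE[\widehat p_i]$.
\end{enumerate}

\subsection{Bounding the Error}

\begin{lemma}\label{lem:spec}
Suppose that the $S_i$ are disjoint, and that there are $p_i\in\cP_{2k}$ with $\norm{p_i}\lesssim1$ and $|p_i-\chi_i|\le n^{-1/4}$ on $S$. Let $n\ge\Lambda^{C_1}$ for a large absolute constant $C_1$. Then with probability at least $0.997$, after relabeling,
\[
\norm{\widehat p_i}\lesssim1,\qquad\norm{\widehat p_i-\chi_i}_{L^1(\nu)}\lesssim n^{-1/2},\qquad|\widehat w_i-w_i|\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
We work on the event \eqref{eq:mom}. By \eqref{eq:energy},
\begin{equation}\label{eq:sand}
\int|\nabla p|^2d\nu+\delta\norm p^2\le\cE(p,p)\le\int|\nabla p|^2d\nu+3\delta\norm p^2,
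\end{equation}
so $\cE$ is positive definite.

\emph{The eigenvectors have low energy.} Let $p=\sum_ic_i\phi(p_i)$ with $|c|=1$. Then $\norm p\lesssim1$. By \eqref{eq:phi}, we have $|p-\sum_ic_i\chi_i|\lesssim n^{-1/2}$ and $|\nabla p|\lesssim n^{-1/4}$ on $S$. Hence $\cG(p,p)\ge1/(2B)$ and $\cE(p,p)\lesssim n^{-1/2}$. The $\phi(p_i)$ therefore span a $K$-dimensional space on which $\cG/\cE\gtrsim n^{1/2}$. By the Courant--Fischer theorem, the top $K$ generalized eigenvalues are $\gtrsim n^{1/2}$. So step 2 is well defined and $\cE(q_l,q_l)\lesssim n^{-1/2}$. Now \eqref{eq:sand} gives
\[
\norm{q_l}\lesssim1,\qquad\int|\nabla q_l|^2d\nu\lesssim n^{-1/2}.
\]

\emph{They nearly span the indicators.} The uniform law on $\cQ$ has Poincar\'e constant $4/\pi^2<1$. Comparing densities twice and using the Lipschitz bound on $h_i$, we get $\operatorname{Var}_{\nu_i}(p)\le B^4\int|\nabla p|^2d\nu_i$ for every polynomial $p$.

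The functions $e_i=\chi_i/\sqrt{w_i}$ are orthonormal in $L^2(\nu)$. Let $e=(e_1,\dots,e_K)^\top$ and $N=\int qe^\top d\nu$. Then
\[
\norm{q-Ne}_{L^2(\nu)}^2=\sum_{l,i}w_i\operatorname{Var}_{\nu_i}(q_l)\lesssim n^{-1/2}.
\]
By \eqref{eq:mom} we have $|\int qq^\top d\nu-I|\lesssim n^{-1/2}$, so $|NN^\top-I|\lesssim n^{-1/4}$. The orthogonal factor $O$ in the polar decomposition of $N$ thus satisfies
\begin{equation}\label{eq:O}
\norm{q-Oe}_{L^2(\nu)}\lesssim n^{-1/4}.
\end{equation}

\emph{Step 3 separates the indicators.} Let $o_i$ be the columns of $O$, and put $\lambda_i=\xi\cdot o_i/\sqrt{w_i}$. These are independent Gaussians of variance at least $1$. With probability at least $0.998$, they differ pairwise by at least $10^{-3}K^{-2}$ and $|\xi|^2\le1000K$.

On $S_i$ we have $Oe=o_i/\sqrt{w_i}$. Both $|q|$ and $|Oe|$ are $\lesssim1$ on $S$, so \eqref{eq:mom} and \eqref{eq:O} give
\[
\Big|\hE[(\xi\cdot q)qq^\top]-\sum_i\lambda_io_io_i^\top\Big|\lesssim n^{-1/4}.
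\]
The eigenvalue gaps are $\gtrsim1$. By the Davis--Kahan theorem, after relabeling, $|y_i-\sigma_io_i|\lesssim n^{-1/4}$ for some signs $\sigma_i$. Hence
\[
\norm{y_i\cdot q-\sigma_ie_i}_{L^2(\nu)}\lesssim n^{-1/4},\qquad\big|\hE[y_i\cdot q]-\sigma_i\sqrt{w_i}\big|\lesssim n^{-1/4}.
\]
The signs cancel in $s_i$, so $\norm{s_i-\chi_i}_{L^2(\nu)}\lesssim n^{-1/4}$.

\emph{Step 4 squares the error.} We have $\norm{s_i}\lesssim1$, and so $\norm{\widehat p_i}\lesssim1$. By \eqref{eq:phi},
\[
\norm{\widehat p_i-\chi_i}_{L^1(\nu)}\lesssim\norm{s_i-\chi_i}_{L^2(\nu)}^2\lesssim n^{-1/2}.
\]
The bound on $\widehat w_i$ follows from \eqref{eq:mom}.
\end{proof}

It remains to turn a polynomial into a density. Given $p$ and $n$ fresh samples, let $T=\log n$ and define
\[
\widehat F(\omega)=\frac1n\sum_{s=1}^ne^{\ii\omega\cdot X_s}p(\zeta_s-\ii\omega),\qquad
\widetilde f_p(x)=\frac{\mathbf 1\{|x|\le T\}}{(2\pi)^d}\re\int_{[-T,T]^d}e^{-\ii\omega\cdot x}\widehat F(\omega)\,d\omega .
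\]

\begin{lemma}\label{lem:dens}
Let the $S_i$ be disjoint, let $j\ge1$ and $p\in\cP_j$. For $n$ larger than a constant,
\[
\E\norm{\widetilde f_p-w_if_i}_1\le\norm{p-\chi_i}_{L^1(\nu)}+\norm p\,(j\log n)^{O(j)}n^{-1/2}.
\]
The constants depend only on $d$ and on a bound for $\sup_S|\theta|$.
\end{lemma}

\begin{proof}
Let $f_p=(p\nu)*g_0$. Then $\norm{f_p-w_if_i}_1\le\norm{p-\chi_i}_{L^1(\nu)}$.

For a polynomial $P$, completing the square gives $\E[e^{\ii\omega\cdot Z}P(Z)]=e^{-|\omega|^2/2}\E P(Z+\ii\omega)$. Applying this to the noise in $X$, we get
\[
\E\widehat F(\omega)=e^{-|\omega|^2/2}\int e^{\ii\omega\cdot\theta}\,\E p(\theta+W)\,d\nu(\theta)=e^{-|\omega|^2/2}\int e^{\ii\omega\cdot\theta}p(\theta)\,d\nu(\theta).
\]
This is the Fourier transform of $f_p$. On $[-T,T]^d$, the variance of $\widehat F(\omega)$ is at most
\[
\norm p^2\,\E(1+|\zeta|+|\omega|)^{2j}/n\le\norm p^2(jT)^{O(j)}/n .
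\]
Moreover $\int|p|\,d\nu\le\norm pe^{O(j)}$. So the $L^2$ norm of the Fourier transform outside the cube, and the $L^1$ norm of $f_p$ outside the ball of radius $T$, are both at most $\norm pe^{O(j)-\Omega(T^2)}$. The claim follows from Plancherel's theorem and Cauchy--Schwarz on that ball.
\end{proof}

\subsection{Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $k=\lceil C_2L^{2m/d}\rceil$ and $n=\lceil\eps^{-2}L^{C_3k}\rceil$, where $C_2$ and $C_3$ are large constants. Run steps 1--4 on $n$ samples. With $n$ further samples, return $\widehat f_i=\widetilde f_{\widehat p_i}/\widehat w_i$.

Assume the event of Lemma~\ref{lem:null}. It does not depend on $\eps$, the weights or the latent laws. Since $2m<d$, for small $\eps$ we have $\Lambda\le L^k=e^{o(L)}$ and $n\le\eps^{-3}$. By \eqref{eq:J}, $J\ge10L$ if $C_2$ is large. The errors in Lemma~\ref{lem:null} are then below $n^{-1/4}$, so Lemma~\ref{lem:spec} applies. Combining it with Lemma~\ref{lem:dens} and Markov's inequality, with probability at least $0.99$ we have, for all $i$,
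\[
|\widehat w_i-w_i|+\norm{\widetilde f_{\widehat p_i}-w_if_i}_1\le L^{O(k)}n^{-1/2}\le\frac{\eps}{2B}.
\]
The last inequality holds for large $C_3$, because the constant in $O(k)$ does not depend on $C_3$. Thus $\widehat w_i\ge1/(2B)$ and $\norm{\widehat f_i-f_i}_1\le\eps$.

Steps 1--4 take time $n\Lambda^{O(1)}$. The integral defining $\widehat f_i(x)$ is a sum of integrals of monomials times exponentials over a cube. It can be evaluated in closed form within the same time bound.
\end{proof}

\section{Proof for the Dichotomy}

\begin{lemma}\label{lem:zar}
If $h$ is piecewise polynomial, then the law of $h(U)$ reaches every $z\in\cZ(h(\cQ))$ at finite cost. The cost is bounded uniformly over $z\in h(\cQ)$.
\end{lemma}

\begin{proof}
The second claim follows by applying \eqref{eq:extra} on each piece. For the first, note that a polynomial vanishing on the image of a piece under its polynomial map $\psi$ vanishes on all of $\psi(\CC^m)$. So $z$ lies in the Zariski closure of $\psi(\CC^m)$ for some piece. By \eqref{eq:extra}, applied to $p\circ\psi$, it suffices to find $r$ such that
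\begin{equation}\label{eq:hull}
|p(z)|\le\sup\{|p(\psi(u))|:u\in\CC^m,\ |u|\le r\}\qquad\text{for all polynomials }p.
\end{equation}
This is immediate if $z\in\psi(\CC^m)$.

Otherwise, let $\Gamma$ be the Zariski closure of the graph of $\psi$ in $\mathbb P^m(\CC)\times\CC^d$. It is irreducible, and the graph is Zariski open in it. The projection of $\Gamma$ to $\CC^d$ is Zariski closed, so some point $\gamma_0\in\Gamma$ lies over $z$. Any two points of an irreducible variety lie on an irreducible curve in it \cite[\S6]{Mum}. Take such a curve through $\gamma_0$ and a point of the graph. All but finitely many of its points lie in the graph.

Parametrize a branch of this curve at $\gamma_0$ by a nonconstant holomorphic map $s\mapsto(u(s),\theta(s))$ on a disc, with $\theta(0)=z$. A small circle around $0$ is mapped into the graph. On this circle $u$ is bounded in $\CC^m$ and $\theta=\psi(u)$. The maximum principle for $p\circ\theta$ gives \eqref{eq:hull}.
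\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
For both upper bounds we choose a polynomial $p$, apply Lemma~\ref{lem:dens} to $p$ and $1-p$, and estimate the weights by the integrals of the resulting functions.

(a) By Hilbert's Nullstellensatz, $1=P_1+P_2$ for complex polynomials $P_i$ that vanish on $S_i$. Let $p$ be the real part of $P_2$. Then $p=\chi_1$ on $S_1\cup S_2$, and Lemma~\ref{lem:dens} gives error $(\log n)^{O(1)}n^{-1/2}$. For the lower bound, take uniform latent laws and $w_1\in\{1/2,1/2+3\eps\}$. Telling these apart requires $\Omega(\eps^{-2})$ samples even with labels.

(b) The lower bound follows from Lemmas~\ref{lem:zar} and~\ref{lem:lb}, with zero shifts. For the upper bound, the Weierstrass theorem gives a fixed polynomial $p_0$ with $|p_0-\chi_1|\le0.1$ on $S_1\cup S_2$. For odd $r$, let
\[
\phi_r(s)=\sum_{j>r/2}\binom rjs^j(1-s)^{r-j}.
\]
Then $\phi_r(1-s)=1-\phi_r(s)$, and $|\phi_r(s)|\le2^r(0.11)^{r/2}\le(2/3)^r$ for $|s|\le0.1$. So $p=\phi_r(p_0)$ has degree $O(r)$, norm $e^{O(r)}$, and error at most $(2/3)^r$ on $S_1\cup S_2$. With $r=O(L)$, Lemma~\ref{lem:dens} shows that $e^{O(L\log L)}$ samples suffice.
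\end{proof}

\section{Extension to High Dimensions}

Lemmas~\ref{lem:null} and~\ref{lem:spec} hold uniformly in $d$ and $B$. To prove Theorem~\ref{thm:high}, we choose $k$ differently and replace Lemma~\ref{lem:dens}. The replacement adapts the iterated projections of Liu and Li \cite{LL} and of Diakonikolas and Kane \cite{DK}.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Increase $R$ by $1$, so that $S$ lies in the ball of radius $R$. Let $L'=\log(d/\eps)$.

\emph{The degree.} Let $k_0=3a+2m+1$. Take $k=k_0$ if $d>L$, and $k=\lceil L^{(4m+1)/(4m+2)}\rceil$ otherwise. In both cases $\log\Lambda=O(L')$. We also have $J/L'\to\infty$ as $\eps\to0$, uniformly in $d$, by \eqref{eq:J} and the following three cases.
\begin{itemize}
\item If $d>L$, then $D/B^3=\Omega(d^{2m+1})$ and $L'\le2d$.
\item If $2k_0<d\le L$, then $D\ge(k/2k_0)^{2k_0}=\Omega(L^{k_0})$, so $D/B^3=\Omega(L^{2m+1})$. Also $L'\le2L$.
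\item If $d\le2k_0$, then $B$ is bounded and $D=\Omega(k^{2m+1})=\Omega(L^{2m+1/2})$. Again $L'\le2L$.
\end{itemize}
So for any sufficiently large constant $C$ and all small $\eps$, Lemmas~\ref{lem:null} and~\ref{lem:spec} apply with $n=\lceil(d/\eps)^C\rceil$. Below, each use of $\hE$ takes $n$ fresh samples, and $r$ is a rank parameter. We write $x\preceq y$ for $x\le(d/\eps)^{O(1)}y$, with an exponent that does not depend on $n$ or $r$.

\emph{Truncation.} Let $M_j=\int\theta^{\otimes j}\chi_i\,d\nu$, and let $\ell\ge2$ be the least integer with $\tau_\ell(R)\le\eps/(8B)$. Then $\ell\log\ell=O(L')$. By \eqref{eq:hermite}, it suffices to estimate $M_0,\dots,M_\ell$.

Wick's formula gives $\E|\inner A{W^{\otimes s}}|^2\le2^ss!\,|A|^2$ for every real tensor $A$ of order $s$. Expanding $(\theta+W)^{\otimes j}$, we obtain for tensors $A$ of order $j\le2\ell$
\begin{equation}\label{eq:wick}
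\big(\E|\inner A{\zeta^{\otimes j}}|^2\big)^{1/2}\le(R+\sqrt{2j})^j|A|\preceq|A| .
\end{equation}
For $j\le\ell$, applying this to $A\otimes A$ also bounds the fourth moment.

\emph{Projections.} We construct matrices $\Phi_j$ acting on $(\R^d)^{\otimes j}$, each with at most $r$ orthonormal rows. Set $\Phi_0=1$. Given $\Phi_{j-1}$, let
\[
z_j(\theta)=(\Phi_{j-1}\theta^{\otimes(j-1)})\otimes\theta,\qquad\Sigma_j=\int z_jz_j^\top d\nu .
\]
Let the rows of $Y_j$ be the top $r$ eigenvectors of $\hE[z_jz_j^\top]$, or all of them if there are fewer. Put $\Phi_j=Y_j(\Phi_{j-1}\otimes I_d)$. We store only the $Y_j$, since $\Phi_jx^{\otimes j}$ can be computed by $j$ matrix--vector products.

By \eqref{eq:wick} and Chebyshev's inequality, with probability at least $0.999$ we have $|\hE[z_jz_j^\top]-\Sigma_j|\preceq rn^{-1/2}$ for all $j\le\ell$. Assume $n\ge r^4$, so that this error is $\preceq1/r$. The $(r+1)$st eigenvalue of $\Sigma_j$ is at most $\operatorname{tr}\Sigma_j/r\le R^{2j}/r$. Hence the vector $\bar z_j=(I-Y_j^\top Y_j)z_j$ has a second moment matrix of operator norm $\preceq1/r$. By Cauchy--Schwarz, for any scalar function $F$,
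\[
\Big|\int\bar z_jF\,d\nu\Big|^2\preceq\frac1r\int F^2d\nu .
\]
Now telescope $I-\Phi_j^\top\Phi_j$ through the projections $\Phi_s^\top\Phi_s\otimes I_d^{\otimes(j-s)}$ for $0\le s\le j$. Apply the last bound, for $\bar z_s$, to each entry of $\chi_i\theta^{\otimes(j-s)}$. This gives
\[
|M_j-\Phi_j^\top\Phi_jM_j|\le\sum_{s=1}^j\Big|\int\bar z_s\otimes\chi_i\theta^{\otimes(j-s)}\,d\nu\Big|\preceq r^{-1/2}.
\]

\emph{Output.} Let $c_j=\hE[\widehat p_i(\theta)\,\Phi_j\theta^{\otimes j}]$. Its bias as an estimate of $\Phi_jM_j$ is at most $R^j\norm{\widehat p_i-\chi_i}_{L^1(\nu)}\preceq n^{-1/2}$. Its total variance is $\preceq r/n$, by Cauchy--Schwarz, \eqref{eq:wick} and $\E|\widehat p_i(\zeta)|^4\lesssim1$. So with probability at least $0.999$, we have $|\Phi_j^\top c_j-M_j|\preceq r^{-1/2}$ for all components and all $j\le\ell$. Draw fresh Gaussians $Z_1,\dots,Z_n$ and set
\[
\widetilde f_i(x)=g_0(x)\sum_{j\le\ell}\frac1{j!}\cdot\frac1n\sum_{s=1}^n\re\inner{c_j}{\Phi_j(x+\ii Z_s)^{\otimes j}}.
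\]
The inner average has mean $\inner{\Phi_j^\top c_j}{H_j(x)}$. Its expected squared error in $L^2(g_0)$ is $\preceq1/n$, by \eqref{eq:wick} with $\theta=0$. Thus, with overall probability at least $0.99$,
\[
\norm{\widetilde f_i-w_if_i}_1\le\frac{\eps}{8B}+(d/\eps)^{O(1)}r^{-1/2}\qquad\text{for all }i.
\]
Choose $r=(d/\eps)^{O(1)}$ so that this is at most $\eps/(4B)$. Then choose $C$ so large that $n\ge r^4$ and $|\widehat w_i-w_i|\le\eps/(4B)$. As before, $\widehat f_i=\widetilde f_i/\widehat w_i$ has error at most $\eps$. Every step, including the evaluation of $\widehat f_i(x)$, takes time $(d/\eps)^{O(1)}$.
\end{proof}

\end{document}
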